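\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Pmud}{\mathcal{P}(\mu,d)}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\BUND}{\mathrm{BUND}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\ind}{\mathbf{1}}

\title{Robust Optimality of Bundling under Mean--MAD Ambiguity:\\ A Short Proof}
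\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers $m$ goods to one additive buyer and knows only that the valuations are independent and nonnegative, each with mean $\mu$ and mean absolute deviation (MAD) $d<2\mu$. Van Eck, Kleer and van Leeuwaarden showed that the maximin and minimax revenues per good both tend to $\mu-d/2$ as $m\to\infty$, and that deterministic bundling attains this limit. We give a short, self-contained proof. The upper bound comes from one telescoping sum of incentive constraints. The lower bound is Chebyshev's inequality for the valuations capped at their mean. The argument also places both revenues between $\mu-d/2-\mu m^{-1/3}$ and $\mu-d/2$ for every $m$. Finally, we recover the result that, among deterministic bundling prices, one price is asymptotically optimal for revenue, competitive ratio and absolute regret.
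\end{abstract}

\section{Introduction}
Sellers of large digital catalogs often charge one price for access to everything. The classical explanation is the law of large numbers. A buyer's total value for many independent goods is predictable, so a bundle priced just below its expected value almost always sells \citep{armstrong1999,bakos1999}. This explanation survives if the seller knows only the mean and variance of each valuation. It needs revision if dispersion is measured by the mean absolute deviation (MAD), because part of the mean can then be carried by very rare and very high valuations.

\citet{vaneck2025} determined how much is lost. For independent nonnegative valuations with mean $\mu$ and MAD $d$, their Minimax Revenue Theorem says that an adversary, Nature, can asymptotically hold every truthful mechanism to $\mu-d/2$ per good, even if the seller sees the distribution first. Their Maximin Bundling Theorem says that an explicit bundling price asymptotically guarantees this amount. We give shorter proofs of both theorems, for the whole range $0\le d<2\mu$ and with randomized mechanisms allowed.

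Our first contribution concerns the upper bound. The original proof spreads the upper tail over $N$ points that contribute equally to the MAD, and we keep this idea. There, $N$ is fixed and the points move apart as $m$ grows. The analysis counts the valuation vectors with two or more high coordinates, solves a recursion for averaged payments and allocations, proves monotonicity of the allocations, and discards cross terms between scales. We instead fix $m$, let the excess over $\mu$ double from each point to the next, and send $N$ to infinity. The incentive constraints then telescope, whatever the values of the other goods, and none of these four steps is needed.

Our second contribution concerns the lower bound. The original proof solves an extremal problem for the tail expectation and then conditions on all valuations lying below a threshold that grows with $m$. We replace each valuation $X_i$ by $\min\{X_i,\mu\}$. This variable is bounded and has mean exactly $\mu-d/2$, so Chebyshev's inequality applies at once.

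Both arguments give bounds for every finite $m$. We also include a short proof of the third theorem of \citet{vaneck2025}, on the competitive ratio and absolute regret of deterministic bundling prices. Their separate comparison of single-good prices is not treated here. The only outside result that we use is Chebyshev's inequality.

\subsection{Further related work}
Several ideas behind the proofs have earlier sources, which we record here.
\medskip

\noindent\textit{Multiple goods with full information.}
Bounding the revenue from ordinary valuations by their total value, and treating rare high valuations separately, is the core--tail method of \citet{li2013} and \citet{babaioff2014}. It builds on \citet{hart2017}, who show that adding independent goods raises the optimal revenue by at most their expected value. Our Lemma~\ref{lem:doubling} is an elementary counterpart of that bound, combined with the single-good theorem of \citet{myerson1981}, for one particular distribution. For this distribution a direct telescoping sum replaces the general theory.
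\medskip

\noindent\textit{Equal-revenue distributions.}
Our tail is a shifted and truncated St.~Petersburg lottery, the discrete form of the equal-revenue distribution. Such distributions are a standard way to combine a large mean with a small revenue; see \citet{hart2017} and, under moment ambiguity, \citet{carrasco2018} and \citet{giannakopoulos2023}.
\medskip

\noindent\textit{Robust pricing of a single good.}
For one good, \citet{vaneck2026} show that mean--MAD ambiguity gives the same worst-case menu revenue as knowing that the valuation lies in $[0,\mu]$ and has mean $\mu-d/2$. Capping at $\mu$ corresponds to the easy direction of this equivalence, which we apply to each good in the bundle.

\subsection{Outline}
Section~\ref{sec:model} fixes the notation and Section~\ref{sec:main} states the three theorems. Sections~\ref{sec:minimax} and~\ref{sec:maximin} prove the upper and lower bounds on revenue, and Section~\ref{sec:unified} handles the other two objectives. Section~\ref{sec:conclusion} concludes.

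\section{Model and preliminaries}\label{sec:model}
We work in the model of \citet{vaneck2025}. For $v\in\R^m_{\ge0}$, write $\|v\|=v_1+\dots+v_m$ for the total value of the goods.

\subsection{Mechanism design}
A mechanism $A=(z,\pi)$ consists of measurable maps $z:\R^m_{\ge0}\to[0,1]^m$ and $\pi:\R^m_{\ge0}\to\R_{\ge0}$. A buyer who reports $v$ obtains good $i$ with probability $z_i(v)$ and pays $\pi(v)$. Let $u(v)=\langle z(v),v\rangle-\pi(v)$ be the utility from an honest report. The mechanism is \emph{truthful} if, for all $v,v'\in\R^m_{\ge0}$,
\[
u(v')\ge\langle z(v),v'\rangle-\pi(v)
\qquad\text{and}\qquad u(v)\ge0 .
\]
These conditions are \emph{incentive compatibility} and \emph{individual rationality}. The set of truthful mechanisms is $\cA_m$. Since $u(v)$ and $\pi(v)$ are nonnegative and sum to at most $\|v\|$, every truthful mechanism satisfies
\begin{equation}\label{eq:basic}
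0\le\pi(v)\le\|v\|\qquad\text{and}\qquad 0\le u(v)\le\|v\| .
\end{equation}
\emph{Deterministic bundling} at price $p\ge0$ hands over all goods for a payment of $p$ if $\|v\|\ge p$, and otherwise makes no trade.

\subsection{Distributionally robust framework}
Fix $0\le d<2\mu$ and put
\[
a=\mu-\frac d2>0 .
\]
Let $\Pmud$ be the set of distributions on $[0,\infty)$ with $\E[X]=\mu$ and $\E|X-\mu|=d$. Let $\Pmud^m$ be the set of products $\bP^m=\bP_1\times\dots\times\bP_m$ with all $\bP_i\in\Pmud$; the factors may differ. Infima and suprema over $\bP^m$ range over this set. For $X=(X_1,\dots,X_m)\sim\bP^m$, define
\begin{gather*}
\REV(A,\bP^m)=\E[\pi(X)],\qquad
\BUND(p,\bP^m)=p\,\bP^m(\|X\|\ge p),\\
\OPT(m,\bP^m)=\sup_{A\in\cA_m}\REV(A,\bP^m).
\end{gather*}
By \eqref{eq:basic}, $\OPT(m,\bP^m)\le m\mu$. Also $\OPT(m,\bP^m)>0$, since some positive bundling price sells with positive probability.

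\section{Main results}\label{sec:main}
The three theorems below contain Theorems 3.1--3.3 of \citet{vaneck2025}, whose names we retain. Every distribution that we choose for Nature has identical marginals, so the theorems also hold when Nature is restricted to i.i.d.\ valuations.

\subsection{The robust revenue per good}
The first theorem limits what a fully informed seller can earn.

\begin{theorem}[Minimax Revenue Theorem]\label{thm:minimax}
Let $0\le d<2\mu$. For every $m\ge1$,
\[
\inf_{\bP^m}\ \sup_{A\in\cA_m}\frac{\REV(A,\bP^m)}{m}\le\mu-\frac d2 .
\]
\end{theorem}

To prove it, we divide the expected excess $\E(X_i-\mu)^+=d/2$ evenly over $N$ scales. For fixed $m$, the revenue from buyers who have any valuation above $\mu$ is then $O(1/N)$, uniformly over mechanisms. The second theorem shows that bundling collects almost all of the remaining value.

\begin{theorem}[Maximin Bundling Theorem]\label{thm:maximin}
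Let $0\le d<2\mu$. For every $m\ge1$,
\begin{equation}\label{eq:rate}
\sup_{p\ge0}\ \inf_{\bP^m}\frac{\BUND(p,\bP^m)}{m}\ge\mu-\frac d2-\mu m^{-1/3}.
\end{equation}
Moreover, $\inf_{\bP^m}\BUND(p_m^*,\bP^m)/m\to\mu-d/2$ as $m\to\infty$ for the price
\begin{equation}\label{eq:price}
p_m^*=(1-\epsilon_m)^2m\left(\mu-\frac{d}{2(1-\epsilon_m)}\right),
\qquad \epsilon_m=\frac12\left(1-\frac{d}{2\mu}\right)m^{-1/5}.
\end{equation}
\end{theorem}

Bundling is truthful and $\sup\inf\le\inf\sup$, so the two theorems give
\[
a-\mu m^{-1/3}
\le\sup_{p}\inf_{\bP^m}\frac{\BUND(p,\bP^m)}{m}
\le\sup_{A}\inf_{\bP^m}\frac{\REV(A,\bP^m)}{m}
\le\inf_{\bP^m}\sup_{A}\frac{\REV(A,\bP^m)}{m}
\le a .
\]
All three values therefore converge to $\mu-d/2$, and deterministic bundling is asymptotically optimal among all truthful mechanisms.

\subsection{One price for three objectives}
The worst-case competitive ratio and absolute regret of a bundling price $p$ are
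\[
\CR_m(p)=\inf_{\bP^m}\frac{\BUND(p,\bP^m)}{\OPT(m,\bP^m)},
\qquad
\AR_m(p)=\sup_{\bP^m}\frac{\OPT(m,\bP^m)-\BUND(p,\bP^m)}{m}.
\]
Among deterministic bundling prices, \eqref{eq:price} is asymptotically optimal for both.

\begin{theorem}[Unified bundling price]\label{thm:unified}
Let $0\le d<2\mu$. Then
\begin{align*}
\lim_{m\to\infty}\CR_m(p_m^*)&=\lim_{m\to\infty}\Big[\sup_{p\ge0}\CR_m(p)\Big]=1-\frac{d}{2\mu},\\
\lim_{m\to\infty}\AR_m(p_m^*)&=\lim_{m\to\infty}\Big[\inf_{p\ge0}\AR_m(p)\Big]=\frac d2 .
\end{align*}
\end{theorem}

\section{Proof of the Minimax Revenue Theorem}\label{sec:minimax}
Incentive compatibility enters only through the following lemma. Its right-hand side does not depend on $N$.

\begin{lemma}[Doubling bound]\label{lem:doubling}
For every $(z,\pi)\in\cA_m$, all $w,h\in\R^m_{\ge0}$ and every integer $N\ge1$,
\[
\sum_{k=1}^N2^{-k}\,\pi(w+2^{k-1}h)\le\|w\|+\|h\| .
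\]
\end{lemma}

\begin{proof}
Put $v^k=w+2^{k-1}h$ and $U_k=u(v^k)-\|w\|$. A buyer with valuation $v^{k+1}=2v^k-w$ could report $v^k$, so
\[
u(v^{k+1})\ge\langle z(v^k),2v^k-w\rangle-\pi(v^k)\ge2u(v^k)+\pi(v^k)-\|w\| .
\]
That is, $\pi(v^k)\le U_{k+1}-2U_k$. After multiplication by $2^{-k}$ these inequalities telescope to
\[
\sum_{k=1}^N2^{-k}\pi(v^k)\le2^{-N}U_{N+1}-U_1 .
\]
By \eqref{eq:basic}, $U_{N+1}\le2^N\|h\|$ and $-U_1\le\|w\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For $d=0$ the claim follows from $\OPT(m,\bP^m)\le m\mu$, so let $d>0$. Fix an integer $N\ge\mu/a$ and let $X_1,\dots,X_m$ be independent with
\[
X_i=\begin{cases}
\mu+2^{k-1}d&\text{with probability }2^{-k}/N,\quad k=1,\dots,N,\\[2pt]
\mu-d/(2\alpha)&\text{with the remaining probability }\alpha .
\end{cases}
\]
Since $1\ge\alpha\ge1-1/N\ge d/(2\mu)$, the low value lies in $[0,a]$. Also $\E(X_i-\mu)^+=\E(\mu-X_i)^+=d/2$, so $X_i$ has mean $\mu$ and MAD $d$.

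Take any $A=(z,\pi)\in\cA_m$. If no valuation exceeds $\mu$, then $\pi(X)\le\|X\|\le ma$. As payments are nonnegative, in all cases
\begin{equation}\label{eq:union}
\pi(X)\le ma+\sum_{i=1}^m\pi(X)\,\ind\{X_i>\mu\}.
\end{equation}
Fix $i$, let $e_i$ be the $i$th unit vector, and let $W$ be $X$ with its $i$th coordinate replaced by $\mu$. Then $W$ is independent of $X_i$ and $\E\|W\|=m\mu$. Lemma~\ref{lem:doubling} with $w=W$ and $h=de_i$ gives
\[
\E\big[\pi(X)\,\ind\{X_i>\mu\}\big]
=\frac1N\,\E\left[\sum_{k=1}^N2^{-k}\,\pi(W+2^{k-1}de_i)\right]
\le\frac{m\mu+d}{N}.
\]
Taking expectations in \eqref{eq:union}, we find that the law $\bP^m$ of $X$ satisfies
\[
\sup_{A\in\cA_m}\frac{\REV(A,\bP^m)}{m}\le a+\frac{m\mu+d}{N}.
\]
Let $N\to\infty$ with $m$ fixed.
\end{proof}

\section{Proof of the Maximin Bundling Theorem}\label{sec:maximin}
\begin{proof}[Proof of Theorem~\ref{thm:maximin}]
Let $X\sim\bP^m\in\Pmud^m$ and put
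\[
Y_i=\min\{X_i,\mu\}=\tfrac12\big(X_i+\mu-|X_i-\mu|\big).
\]
The $Y_i$ are independent, lie in $[0,\mu]$ and have mean $a$. Hence $\operatorname{Var}(Y_i)\le\mu a-a^2=ad/2$. For $0<\epsilon\le1$ and $0\le p\le(1-\epsilon)ma$, Chebyshev's inequality gives
\[
\bP^m(\|X\|<p)\le\bP^m\Big(\sum_{i=1}^mY_i<(1-\epsilon)ma\Big)\le\frac{d}{2am\epsilon^2}.
\]
Since $p/m\le a$, it follows that
\begin{equation}\label{eq:bundle}
\frac pm-\frac{d}{2m\epsilon^2}\le\inf_{\bP^m}\frac{\BUND(p,\bP^m)}{m}\le\frac pm .
\end{equation}
For $\epsilon=m^{-1/3}$ and $p=(1-\epsilon)ma$, the left side equals $a-\mu m^{-1/3}$, which proves \eqref{eq:rate}. The price $p_m^*=(1-\epsilon_m)m(a-\epsilon_m\mu)$ lies in $[0,(1-\epsilon_m)ma]$, so \eqref{eq:bundle} applies to it with $\epsilon=\epsilon_m$. Both bounds tend to $a$, because $p_m^*/m\to a$ and $m\epsilon_m^2\to\infty$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:minimax} and~\ref{thm:maximin} remain true if each $X_i$ may have any finite mean $\mu_i\ge\mu$ and any MAD at most $d$. Giving Nature more choices preserves the upper bound. For the lower bound, $\E(\mu-X_i)^+\le\E(\mu_i-X_i)^+\le d/2$ shows that $\E Y_i\ge a$, and the proof applies to the smaller variables $aY_i/\E Y_i$.
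\end{remark}

\section{Proof of the unified bundling price}\label{sec:unified}
\begin{proof}[Proof of Theorem~\ref{thm:unified}]
Theorem~\ref{thm:maximin} and $\OPT(m,\bP^m)\le m\mu$ give
\begin{equation}\label{eq:achieve}
\CR_m(p_m^*)\ge\frac a\mu-o(1)\qquad\text{and}\qquad\AR_m(p_m^*)\le\frac d2+o(1).
\end{equation}
It remains to show that no price does asymptotically better. For $d=0$ this holds because $\CR_m\le1$ and $\AR_m\ge0$. For $d>0$ we follow \citet{vaneck2025} in splitting at the price $ma$ and using two-point distributions. For $d/(2\mu)\le\alpha<1$, let $\bQ_\alpha\in\Pmud$ put mass $\alpha$ on $\mu-d/(2\alpha)\le a$ and mass $1-\alpha$ on $y_\alpha=\mu+d/(2(1-\alpha))$.
\medskip

\noindent\textbf{Case 1: $p\le ma$.} Fix $\alpha=d/(2\mu)$ and let $b_m=\OPT(m,\bQ_\alpha^m)/m\le\mu$. For each $\gamma\in(0,1)$, Chebyshev's inequality shows that the bundle sells at price $(1-\gamma)m\mu$ with probability tending to one. Thus $b_m\to\mu$. The price $p$ earns at most $ma$, so $\CR_m(p)\le a/b_m$ and $\AR_m(p)\ge b_m-a$.
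\medskip

\noindent\textbf{Case 2: $p>ma$.} Keep $m$ and $p$ fixed and let $\alpha\to1$. A sale requires some valuation to equal $y_\alpha$, so $\BUND(p,\bQ_\alpha^m)\le pm(1-\alpha)\to0$. Selling each good separately at price $y_\alpha$ shows that $\OPT(m,\bQ_\alpha^m)\ge m(1-\alpha)y_\alpha\ge md/2$. Hence $\CR_m(p)=0$ and $\AR_m(p)\ge d/2\ge b_m-a$.
\medskip

Together the cases give $\sup_p\CR_m(p)\le a/b_m\to a/\mu$ and $\inf_p\AR_m(p)\ge b_m-a\to d/2$. These bounds match \eqref{eq:achieve}, and $a/\mu=1-d/(2\mu)$.
\end{proof}

\section{Conclusion and future directions}\label{sec:conclusion}
The value $\mu-d/2$ comes from the decomposition $X_i=\min\{X_i,\mu\}+(X_i-\mu)^+$. The first part is bounded and has mean $\mu-d/2$, so bundling many independent goods collects nearly all of it. Nature can spread the second part over so many scales that every truthful mechanism collects almost none of it.

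Two questions of \citet{vaneck2025} are not settled by these proofs. One is whether the maximin and minimax revenues over all truthful mechanisms coincide for finite $m>1$; we show only that they differ by at most $\mu m^{-1/3}$ per good. The other is whether mechanisms beyond deterministic bundling can improve the limiting competitive ratio or absolute regret.

\begin{small}
\begin{thebibliography}{99}

\bibitem[Armstrong(1999)]{armstrong1999}
M.~Armstrong. Price discrimination by a many-product firm. \emph{Review of Economic Studies}, 66(1):151--168, 1999.

\bibitem[Babaioff et~al.(2014)]{babaioff2014}
M.~Babaioff, N.~Immorlica, B.~Lucier, and S.~M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. In \emph{Proceedings of FOCS}, 2014. arXiv:1405.6146.

\bibitem[Bakos and Brynjolfsson(1999)]{bakos1999}
Y.~Bakos and E.~Brynjolfsson. Bundling information goods: Pricing, profits, and efficiency. \emph{Management Science}, 45(12):1613--1630, 1999.

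\bibitem[Carrasco et~al.(2018)]{carrasco2018}
V.~Carrasco, V.~Farinha Luz, N.~Kos, M.~Messner, P.~Monteiro, and H.~Moreira. Optimal selling mechanisms under moment conditions. \emph{Journal of Economic Theory}, 177:245--279, 2018.

\bibitem[Giannakopoulos et~al.(2023)]{giannakopoulos2023}
Y.~Giannakopoulos, D.~Po\c{c}as, and A.~Tsigonias-Dimitriadis. Robust revenue maximization under minimal statistical information. \emph{ACM Transactions on Economics and Computation}, 10(3), 2023.

\bibitem[Hart and Nisan(2017)]{hart2017}
S.~Hart and N.~Nisan. Approximate revenue maximization with multiple items. \emph{Journal of Economic Theory}, 172:313--347, 2017.

\bibitem[Li and Yao(2013)]{li2013}
X.~Li and A.~C.-C. Yao. On revenue maximization for selling multiple independently distributed items. \emph{Proceedings of the National Academy of Sciences}, 110(28):11232--11237, 2013.

\bibitem[Myerson(1981)]{myerson1981}
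R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Van Eck et~al.(2025)]{vaneck2025}
T.~S.~G. van Eck, P.~Kleer, and J.~S.~H. van Leeuwaarden. Robust optimality of bundling goods beyond finite variance. arXiv:2510.04343, 2025. Theorem numbers refer to the version dated March 30, 2026.

\bibitem[Van Eck et~al.(2026)]{vaneck2026}
T.~S.~G. van Eck, P.~Kleer, and J.~S.~H. van Leeuwaarden. Mean-variance finite-menu pricing. arXiv:2611.36348, 2026.

\end{thebibliography}
\end{small}

\end{document}
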